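# G-RepsNets on Tensor Inputs Are Generically Universal Exactly When the Inputs Outnumber the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

G-RepsNets (Basu et al., 2024) are equivariant networks built from Kronecker products, channel mixing, norms and scalar gates. They use no index permutations or partial contractions, yet they are universal for $O(d)$ on vector inputs. We determine how far this extends to inputs made of $n\ge1$ vectors and $m\ge1$ unconstrained tensors of order $p\ge2$. With products of arbitrary channels and no constant tensors, these networks approximate all continuous $O(d)$-invariant functions almost everywhere **if and only if $n+m>d$**. The threshold does not depend on $p$, and below it no depth, width or hidden tensor order helps. We also determine what is lost. For almost every input, the orbits that no network separates from it form a compact manifold of explicit positive dimension if $n+m<d$, and a finite set of even size if $n+m=d$. For fixed $n,m$ and odd $p$, the fraction of the degrees of freedom that the networks see tends to zero as $d$ grows. Allowing index permutations removes the threshold.

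## 1 Introduction

General equivariant layers are expensive because they use every equivariant linear map between tensor spaces. Basu et al. (2024) propose to keep only the cheapest operations. Their G-RepsNet multiplies tensors, combines channels of equal order, and passes norms through a scalar network. Their Theorems 1 and 2 show that this is enough for orthogonal groups when all inputs are vectors.

The architecture also accepts tensors of higher order, and such data are common: a velocity with its gradient, or an electric field with a piezoelectric tensor. For these inputs the question of universality is different. The norm of a sum of Kronecker products does contract indices, and it can link arbitrarily many tensors. But it always pairs the $i$-th index of one product with the $i$-th index of another. We ask whether these contractions are enough, and find that the answer depends only on the number of inputs.

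Our results for inputs of type $nT_1+mT_p$, with $n,m\ge1$ and $p\ge2$, are as follows.

1. If $n+m\le d$, some invariant polynomial cannot be approximated by G-RepsNets, even in probability on Gaussian inputs (Thm. 1(b)).
2. If $n+m>d$, every continuous invariant function can be approximated outside a fixed null set (Thm. 1(a)). So the lower bound is sharp for all $d,n,m,p$.
3. We compute the exact number of invisible degrees of freedom at almost every input (Thm. 2).
4. With index permutations, almost-everywhere universality holds for all $n,m\ge1$ (Prop. 1).

The upper bounds allow the Kronecker product of any two channels, which is broader than the conversion rule in §4.2 of Basu et al. The lower bounds hold under either rule.

## 2 Related Works

**Universality.** The vector-input theorems of Basu et al. (2024) rest on Weyl (1946) and Villar et al. (2021). For tensor inputs, Gregory et al. (2026) parametrize all equivariant polynomials, using index permutations and contractions with isotropic tensors. We study what remains without those operations.

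**Obstructions.** The closest negative result we know is that of Finzi et al. (2021, App. D). They show that linear layers with gated nonlinearities are not universal, because features of odd and even order do not interact. Products and norms remove that obstruction, and ours persists in their presence. Pacini et al. (2025) relate separation to universality for permutation representations. We know of no earlier characterization of G-RepsNets on inputs of order above one.

**Techniques.** Lemma 3 is the classical uniqueness of minimal realizations (Schützenberger, 1961; Ho and Kalman, 1966), applied to a system of matrices that we construct. A mod 2 degree is used to produce a second solution in rigidity theory (Gortler et al., 2010). Passing from finitely many solutions to one by adding a generic datum is familiar from tensor identifiability (Casarotti and Mella, 2023). Proving full rank by degeneration is in the spirit of Draisma (2008).

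## 3 Tensor Representations

Let $V=\mathbb R^d$. A tensor of type $T_k$ is an element of $V^{\otimes k}$, with the Frobenius inner product and the diagonal action of $O(d)$. An **input** is a tuple
$$(X_1,\dots,X_n,B_1,\dots,B_m)\in V^n\times(V^{\otimes p})^m,\qquad n,m\ge1,\quad p\ge2 .$$
"Almost every" refers to Lebesgue measure on this space.

A **product** is a Kronecker product of input components, in any order and with repetitions. The **Gram data** of an input are the inner products $\langle W,W'\rangle$ of all pairs of products of equal order. Two inputs are **indistinguishable** if their Gram data agree. The **class** of an input is the set of $O(d)$-orbits indistinguishable from it.

## 4 Expressivity of the G-RepsNet Architecture

### 4.1 The networks

A G-RepsNet computes a scalar from the input by finitely many of the following operations:

- the Kronecker product of two features;
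- a fixed linear combination of features of equal order;
- the norm of a feature;
- an MLP applied to scalar features;
- the gate $(H,t)\mapsto tH/\|H\|$ for a tensor $H$ and a scalar $t$, with value $0$ at $H=0$.

The lower bounds allow arbitrary measurable maps in place of the MLPs.

**Lemma 1.** *Every G-RepsNet takes equal values on indistinguishable inputs. There is a finite list $\Psi$ of Gram entries such that two inputs are indistinguishable exactly when $\Psi$ agrees on them.*

*Proof.* Fix a set of mutually indistinguishable inputs. By induction over the operations, every scalar feature is constant on this set, and every tensor feature is a linear combination of products with constant coefficients. The second claim is Hilbert's basis theorem, applied to the differences of the Gram entries of two inputs. ∎

### 4.2 Properties

**Theorem 1.** *Let $n,m\ge1$ and $p\ge2$.*

*(a) If $n+m>d$, there is an invariant set $\Omega$ with null complement such that G-RepsNets approximate every continuous invariant function uniformly on compact subsets of $\Omega$. The hidden tensor order can be bounded in terms of $d,n,m,p$ alone.*

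*(b) If $n+m\le d$, there are an invariant polynomial $f$ and $\eta>0$ such that every G-RepsNet $\mathcal N$ satisfies $\Pr(|\mathcal N-f|>\eta)\ge\eta$ on standard Gaussian inputs.*

For $d\ge2$ the null set in (a) cannot be removed. When the vectors vanish, the networks see only the numbers $\langle B_a,B_b\rangle$.

Theorem 1 comes from an exact description of the classes. Put $q=d-n$ and $r=\lfloor p/2\rfloor$.

**Theorem 2.** *Let $n,m\ge1$ and $p\ge2$. For almost every input, its class is*

*(a) a single orbit, if $m>q$;*

*(b) a finite set with an even number of orbits, hence at least two, if $m=q$;*

*(c) a compact manifold of dimension*
$$\kappa=(q-m)\Big(\frac{q+m+1}{2}+(q+m)\sum_{j=1}^{r-1}d^{2j}+\mathbf 1_{p\text{ odd}}\;m\,d^{p-1}\Big),$$
*if $m<q$.*

The idea is that the Gram data are the outputs of a linear system whose states are tensors of order at most $r$. They determine this system only up to a change of basis that need not be orthogonal (§A). We compare the number of resulting unknowns with the number of remaining equations. At each level these numbers balance exactly when $m=q$. The main work is to show that the equations are independent (§B). A degree argument then gives (b) and (c) (§C), and a linear preserver argument gives (a) (§D).

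The threshold is caused by the fixed order of the indices.

**Proposition 1.** *If features may also have their indices permuted, the conclusion of Thm. 1(a) holds for all $n,m\ge1$.*

Theorem 1 and Prop. 1 are proved in §E.

## 5 Applications and Examples

**A velocity and its gradient.** Let $n=m=1$, $p=2$ and $d\ge2$, with input $(X,A)$. By Lemma 2, the Gram data are polynomials in $\|A\|^2$ and the numbers $X^\top A^kX$. So $(X,A)$ and $(X,A^\top)$ are indistinguishable. The function $f=\|AX\|^2-\|A^\top X\|^2$ changes sign under this exchange. On Gaussian inputs, no network therefore has smaller mean squared error for $f$ than the constant $0$.

**Three dimensions.** Take $d=3$ and one vector. With one tensor, the networks miss the following part of the orbit space.

| Order $p$ | 2 | 3 | 4 |
|---|---|---|---|
| Dimension of the orbit space | 9 | 27 | 81 |
| Invisible dimensions $\kappa$ | 2 | 11 | 29 |

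With two tensors a finite ambiguity remains. With three, almost every input is identified.

**High dimensions.** Fix $n,m,p$ and let $d\to\infty$. The ratio of $\kappa$ to the dimension of the orbit space tends to $1$ for odd $p$, to $1/m$ for even $p\ge4$, and to $1/(2m-1)$ for $p=2$.

**The identity tensor.** One experiment of Basu et al. also uses the identity matrix as a constant feature. For $p=2$ this does not change Thms. 1 and 2. Indeed, append $I$ to the tuple of matrices. The links of §A act by conjugation, which fixes $I$ and preserves $\langle I,B_a\rangle=\operatorname{tr}B_a$. We do not treat this variant for $p\ge3$.

## 6 Conclusion

On $n\ge1$ vectors and $m\ge1$ tensors of one order $p\ge2$, the G-RepsNet operations are almost everywhere universal for $O(d)$-invariant functions exactly when $n+m>d$. Below this threshold, scaling the network cannot recover the lost information, but permuting indices can. Mixed higher orders, symmetric tensors and the Lorentz group are not covered by our theorems.

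## A The Linear System Behind the Gram Data

Indistinguishable inputs have the same Gram matrix of vectors, so after an orthogonal transformation they have the same vectors. If $n\ge d$, these almost surely span $V$, and their products determine each $B_a$. Theorem 2 is then immediate, so assume $q\ge1$.

By Fubini's theorem we may fix independent vectors and study $B=(B_1,\dots,B_m)$. Indistinguishability is semialgebraic by Lemma 1, so the exceptional sets are measurable. It is unchanged if we replace the vectors by an orthonormal basis $\Sigma_X$ of their span. Complete this to an orthonormal basis $\Sigma=\Sigma_X\sqcup\Sigma_Y$ of $V$, with $\Sigma_Y=\{y_1,\dots,y_q\}$, and fix $x\in\Sigma_X$. The remaining symmetry group is $H=O(q)$, which fixes $\Sigma_X$.

Words in the alphabet $\Sigma$ index tensor entries and also denote basis tensors. Elements of $E_j=V^{\otimes j}$ are row vectors, and matrices act on the right. For $z\in\Sigma_X$ define:

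- $U_z:E_j\to E_{j+1}$, which appends $z$ to a word;
- $D_z:E_{j+1}\to E_j$, which deletes an initial $z$ and kills words with another first letter.

The **middle matrices** of $B$, written collectively as $M$, are the following matrices on $E_r$:
$$M_a[s,t]=B_a[st]\quad(p\text{ even}),\qquad M_{a,z}[s,t]=B_a[szt],\ z\in\Sigma_X\quad(p\text{ odd}).$$
Write $B=(M,C)$, where $C\in\mathcal C$ lists the remaining entries. Thus $\mathcal C=0$ for even $p$, and $\dim\mathcal C=mqd^{2r}$ for odd $p$.

For $0\le j<p/2$, the **overlap matrices** on $E_j$ are
$$Q^j(T,T')[u,v]=\sum_{w\in\Sigma^{p-j}}T[uw]\,T'[wv],\qquad Q^j_{ab}=Q^j(B_a,B_b).$$
A **loop** is a product of matrices $U,D,M,Q$ from $E_0=\mathbb R$ to $E_0$ that stays in $E_0,\dots,E_r$.

**Lemma 2.** *The Gram data and the loops are the same functions of $B$.*

*Proof.* Let $F_a^j:E_j\to E_{p-j}$ be the flattening $F_a^j[u,w]=B_a[uw]$. Let $W,W'$ be possibly empty products, with the order of $W$ exceeding that of $W'$ by $j\in[0,p]$. Define $\sigma(W,W')\in E_j$ by $\sigma[u]=\sum_wW'[w]W[wu]$. Then
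$$\sigma(W\otimes z,W')=\sigma U_z,\qquad \sigma(W,W'\otimes z)=\sigma D_z,\qquad \sigma(W'\otimes B_a,W)=\sigma F^j_a .$$
So every product of $U,D,F$ from $E_0$ to $E_0$, through levels at most $p$, is a Gram entry. This includes all loops, since $M_a=F_a^r$, $M_{a,z}=U_zF_a^{r+1}$ and $Q^j_{ab}=F_a^jF_b^{p-j}$.

Conversely, read two products of equal order from the left, always extending a shortest prefix. This writes their inner product in terms of $U,D,F$, with $U$ used only at level $0$. An excursion above level $r$ starts with $F_a^j$ for some $j<p/2$, continues with $i\ge0$ deletions, and ends either at level $r$ or with some $F_b$. Since $F_a^jD_z=U_zF_a^{j+1}$, the excursion equals $U\cdots U\,M$ in the first case and $U\cdots U\,Q_{ab}^{j+i}$ in the second. The only other possible occurrence of $F$ is $F_a^r=M_a$ for even $p$. ∎

Let $\Gamma$ be the group of tuples $g=(g_0,\dots,g_r)$, $g_j\in GL(E_j)$, with
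$$g_0=1,\qquad g_jU_z=U_zg_{j+1},\qquad g_{j+1}D_z=D_zg_j\qquad(z\in\Sigma_X).$$
It contains $H$ through $g_j=h^{\otimes j}$. Every $g\in\Gamma$ fixes the row $e=x^r\in E_r$ and the column $e^\top$. We say that $g$ **links** $B$ to $B'$ if
$$M'=g_r^{-1}Mg_r,\qquad Q'^{\,j}_{ab}=g_j^{-1}Q^j_{ab}\,g_j\quad\text{for all }j,a,b .$$
Each $h\in H$ links $B$ to its transform $Bh$.

Let $A$ be $M_1$ for even $p$ and $M_{1,x}$ for odd $p$. Call $M$, and $B$, **cyclic** if the rows $eA^i$ and the columns $A^ie^\top$ both span. This holds for a cyclic permutation matrix, hence almost everywhere.

**Lemma 3.** *Linked tuples are indistinguishable. If $B$ is cyclic, every $B'$ indistinguishable from it is linked to it by a unique $g$. For fixed cyclic $M$, both $g$ and $g^{-1}$ are polynomial functions of $g_r^{-1}Mg_r$.*

*Proof.* Links preserve loops. Now let $B$ be cyclic. The rows $U_x^rA^iD_x^{r-j}$ span $E_j$, and the columns $U_x^{r-j}A^iD_x^r$ span its dual. Select invertible square matrices $P_j$ and $S_j$ from them, with $P_0=S_0=1$. Let $P_j',S_j'$ be the same expressions for $B'$.

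Equality of loops gives $P_jS_j=P_j'S_j'$. So $g_j=P_j^{-1}P_j'$ is invertible, with inverse $S_j'S_j^{-1}$. For each matrix $K:E_i\to E_j$ among $U,D,M,Q$, it also gives $P_iKS_j=P_i'K'S_j'$, that is, $K'=g_i^{-1}Kg_j$. Hence $g\in\Gamma$ is a link. Any link satisfies $P'_j=P_jg_j$ and $S_j'=g_j^{-1}S_j$, which proves the remaining claims. ∎

The group $\Gamma$ consists of the invertible elements of $1+\mathfrak g$. Here $\mathfrak g$ is the space of tuples $\xi$ with $\xi_0=0$ and
$$\xi[sz,tz']=\mathbf 1_{z=z'}\,\xi[s,t],\qquad \xi[z's,zt]=\mathbf 1_{z=z'}\,\xi[s,t]\qquad(z\in\Sigma_X,\ z'\in\Sigma).\tag{1}$$
We omit the level of $\xi$, which is the length of its indices. Call the entries $\xi[uy_b,y_av]$ **free**.

**Lemma 4.** *The free entries are coordinates on $\mathfrak g$. Hence $\dim\Gamma=q^2\sum_{j=0}^{r-1}d^{2j}$.*

*Proof.* By (1), every entry is zero or reduces to a free entry by stripping letters of $\Sigma_X$. Conversely, fix $(uy_b,y_av)$. The indicator of the pairs $(\alpha uy_b\beta,\alpha y_av\beta)$, with $\alpha,\beta$ words in $\Sigma_X$, satisfies (1) and has exactly one nonzero free entry. ∎

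Fix a cyclic $M$. For $(g,C)\in\Gamma\times\mathcal C$, put $B^{g,C}=(g_r^{-1}Mg_r,C)$ and
$$\Phi_M(g,C)=\Big(g_j\,Q^j(B_a^{g,C},B_b^{g,C})\,g_j^{-1}\Big)_{j,a,b}\in\mathbb R^N .$$
The part with $j=0$ is symmetric in $a,b$, so
$$N=\binom{m+1}2+m^2\sum_{1\le j<p/2}d^{2j}.$$
The compact group $H$ acts freely by $(g,C)\mapsto(gh,Ch)$ and preserves $\Phi_M$. So $\Phi_M$ descends to the manifold $\mathcal P=(\Gamma\times\mathcal C)/H$. By Lemma 3, **the class of $B^{g,C}$ is in continuous bijection with the fibre of $\Phi_M$ through $(g,C)$ in $\mathcal P$**. For $m\le q$, Lemma 4 gives
$$\dim\mathcal P-N=\kappa,\tag{2}$$
which is zero when $m=q$.

## B Independence of the Equations

For $\xi\in\mathfrak g$ and $\dot C\in\mathcal C$, put $\dot B=(M\xi_r-\xi_rM,\dot C)$. The derivative of $\Phi_M$ at $(1,C)$ is the linear map $L_B$ with components
$$Q^j(\dot B_a,B_b)+Q^j(B_a,\dot B_b)+\xi_jQ^j_{ab}-Q^j_{ab}\xi_j .\tag{3}$$
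Translating by $g$ shows that $\Phi_M$ is a submersion at $(g,C)$ exactly when $L_{B^{g,C}}$ is onto.

**Lemma 5.** *If $m\le q$, then $L_B$ is onto for all $B$ outside a proper algebraic subset.*

It suffices to find one such $B$. We may take $m=q$, since the components with $a,b\le m$ involve only the first $m$ tensors. By (2), it then suffices to make $L_B$ injective on the subspace where $\xi_1$ is symmetric, which has codimension $\binom q2=\dim H$.

### B.1 The test tensors

Let $\ell(w)$ be the position of the last letter of $w$ other than $x$, or $0$ if there is none. Let $\#w$ be the number of letters of $w$ in $\Sigma_Y$. Take
$$B_a=\sum_{s\in\Sigma^r}\varepsilon^{\ell(s)}\,y_ass\qquad(p=2r+1),$$
$$B_a=\sum_{s\in\Sigma^{r-1}}\Big(\varepsilon^{2\ell(sx)}\,y_assx+\varepsilon^{2\ell(xs)+1}\,y_asxs\Big)\qquad(p=2r).$$
We prove injectivity over $\mathbb R(\varepsilon)$. A maximal minor is then a nonzero polynomial in $\varepsilon$, which proves the lemma. The *valuation* of an element of $\mathbb R(\varepsilon)$ is its order at $\varepsilon=0$.

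For odd $p$, words $\sigma,\tau$ of length $r$ and $z\in\Sigma$, write
$$\dot B_a[\sigma z\tau]=\mathbf 1_{\sigma=y_a\sigma'}\,\varepsilon^{\ell(\sigma'z)}\xi[\sigma'z,\tau]-\mathbf 1_{\tau=\tau'z}\,\varepsilon^{\ell(\tau)}\xi[\sigma,y_a\tau']-\mathbf 1_{z\in\Sigma_Y}\,\varepsilon^r\xi[\sigma z,y_a\tau].\tag{4}$$
For $z\in\Sigma_X$ this is just $M\xi_r-\xi_rM$. For $z\in\Sigma_Y$ it *defines* new unknowns $\xi[\sigma z,y_a\tau]$ that replace $\dot C$, and we count these as free entries. In both parities, the unknowns are now the free entries $\xi[uy_b,y_av]$ in which $u,v$ have length $j$, with $0\le j\le J=\lceil p/2\rceil-1$.

### B.2 An extremal entry

Suppose that (3) vanishes for a nonzero $\xi$ with $\xi_1$ symmetric. Give the entry $\xi[s,t]$ **drift** $\#t-\#s$ and **size** $\#s+\#t$. The reduction (1) preserves both.

Let $\delta$ be the largest drift of a nonzero entry. Let $\nu$ be the least valuation among entries of drift $\delta$, and let $\bar\xi[s,t]$ be the coefficient of $\varepsilon^\nu$ in such an entry. Let $\theta$ be the least size at which some $\bar\xi[s,t]$ is nonzero. Then some *free* entry of drift $\delta$ and size $\theta$ has $\bar\xi\neq0$. We show that this is impossible.

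We will extract the coefficient of $\varepsilon^{\mu+\nu}$ from (3), for a suitable $\mu$. A term $\gamma(\varepsilon)\,\xi[s,t]$ contributes nothing, and is called **negligible**, in each of these cases:

- its drift exceeds $\delta$;
- its drift is $\delta$ and $\gamma$ has valuation greater than $\mu$;
- its drift is $\delta$, $\gamma$ has valuation $\mu$, and its size is less than $\theta$.

**Level $j=0$.** These free entries $\xi[y_b,y_a]$ have drift $0$, so suppose $\delta=0$. The equation is $\langle\dot B_a,B_b\rangle+\langle B_a,\dot B_b\rangle=0$, and all entries in it have drift $0$. The only monomial of $B_b$ of valuation zero is $y_bx^{p-1}$. Also $\dot B_a[y_bx^{p-1}]=-(1+O(\varepsilon))\,\xi[y_b,y_a]$. Taking $\mu=0$ gives $\bar\xi[y_b,y_a]+\bar\xi[y_a,y_b]=0$, and symmetry gives $\bar\xi[y_b,y_a]=0$.

**Levels $1\le j\le J$.** Let $\xi[uy_b,y_av]$ have drift $\delta$ and size $\theta$, so that $\#v-\#u=\delta$ and $\#u+\#v=\theta-2$. Put $k=J-j$ and $\lambda=\ell(v)$. If $u$ starts with $y_a$, write $u=y_au'$. Terms containing $u'$ are absent otherwise. We show below that the $[u,v]$ entry of (3) gives
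$$\bar\xi[uy_b,y_av]+\mathbf 1_{u=y_au'}\,\mathbf 1_{\lambda=j}\sum_{z\in\Sigma_Y}\bar\xi[zx^ku'z,\;y_bx^kv]=0.\tag{5}$$

This finishes the proof. The entries in the sum are free entries of level $J$, drift $\delta$ and size $\theta$, so (5) applies to each of them. For $z\ne y_b$ the first indicator is off, and the entry is zero. For $z=y_b$, equation (5) then says that twice the entry is zero. Hence the sum always vanishes and $\bar\xi[uy_b,y_av]=0$, a contradiction.

### B.3 Proof of (5) for odd $p$

Here $k=r-j$. With $c$ ranging over $\Sigma^k$ and $z$ over $\Sigma$, the first two terms of (3) are
$$\sum_c\varepsilon^{\ell(cv)}\dot B_a[uy_bc\,vc]+\sum_{z,c}\varepsilon^{\ell(u'zc)}\dot B_b[zcu'\,z\,cv].\tag{6}$$
Take $\mu=\ell(x^kv)+\lambda$ if $j<r$, and $\mu=\lambda+r$ if $j=r$. Then $\mu\le r+j$, with equality exactly when $\lambda=j$.

We have $Q^j_{ab}[u,v]=\mathbf 1_{uy_b=y_av}\sum_c\varepsilon^{\ell(cv)+\ell(vc)}$, and this formula holds for all $u,v$ of length $j$. So the last two terms of (3) are multiples of $\xi[u,y_av']$, where $v=v'y_b$, and of $\xi[u'y_b,v]$. They have coefficients of valuation at least $r+j$, drift $\delta$ and size $\theta-2$. They are negligible.

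The three entries in (4) all have drift $\#\tau+1-\#\sigma-\#z$. In the first sum of (6) this equals $\delta$, and the three parts of (4) contribute as follows.

- The first part has valuation $\ell(cv)+\ell(u'y_bc)\ge\mu$. Equality forces $c=x^k$, and then the entry $\xi[u'y_bx^k,vx^k]$ has size $\theta-2$. It is negligible.
- For $j<r$, the second part has valuation $\ell(cv)+\ell(vc)\ge\mu$, with equality exactly for $c=x^k$. It contributes $-\bar\xi[uy_b,y_av]$. The third part has valuation at least $\ell(x^kv)+r>\mu$.
- For $j=r$, the second part occurs only if $v=v'y_b$. It is $-\varepsilon^{2r}\xi[u,y_av']$, which is negligible. The third part contributes $-\bar\xi[uy_b,y_av]$.

In the second sum of (6) the drift is $\delta+2-2\#z$, so only $z\in\Sigma_Y$ matters. For such $z$, each part of (4) that occurs carries the factor $\varepsilon^r$. The total valuation is $\ell(u'zc)+r\ge j+r\ge\mu$, with equality exactly when $c=x^k$ and $\lambda=j$. In that case the first two parts have size $\theta-2$, and the third contributes $-\bar\xi[zx^ku'z,y_bx^kv]$. This proves (5).

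### B.4 Proof of (5) for even $p$

Here $k=r-1-j$. Call the monomials $y_assx$ type I and $y_asxs$ type II. A monomial with second half $t$ has valuation $2\ell(t)$, plus $1$ for type II. Its first half has one more letter of $\Sigma_Y$ than its second half.

Split $w\in\Sigma^{p-j}$ as $w_1w_2w_3$, with lengths $k+1,j,k+1$. The $[u,v]$ entry of (3) is $-R_1+R_2-R_3+R_4$, where the following sums run over $w$ and $t\in\Sigma^r$:
$$\begin{aligned}
R_1&=\sum(\xi_r-\xi_j\otimes I)[uw_1,t]\;B_a[tw_2w_3]\;B_b[wv],\\
R_2&=\sum B_a[uw_1t]\;\xi[t,w_2w_3]\;B_b[wv],\\
R_3&=\sum B_a[uw]\;\xi[w_1w_2,t]\;B_b[tw_3v],\\
R_4&=\sum B_a[uw]\;B_b[w_1w_2t]\;(\xi_r-I\otimes\xi_j)[t,w_3v].
\end{aligned}$$
An entry of $\xi_j\otimes I$ or $I\otimes\xi_j$ is either zero or an entry of $\xi$ with the same drift as the accompanying entry of $\xi_r$, and no larger size. In $R_1$ its size is strictly smaller, because $w_1$ starts with $y_b$.

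The possible triples $(w_1,w_2,w_3)$ are as follows, with $c\in\Sigma^k$ and $z\in\Sigma$.

| | type I | type II |
|---|---|---|
| $wv$ a monomial of $B_b$ | $(y_bc,\ zv',\ cz)$, where $v=v'x$ | $(y_bc,\ v,\ xc)$ |
| $uw$ a monomial of $B_a$ | $(zc,\ u'z,\ cx)$ | $(zc,\ xu',\ zc)$ |

Counting letters of $\Sigma_Y$ in the two halves of each monomial shows that, in all four sums, the drift is
$$\delta+2(1+\#w_3-\#w_1).$$
By the table this is at least $\delta$. In $R_3$ and $R_4$ it equals $\delta$ only if $uw$ has type I and $z\in\Sigma_Y$, and we discard the other terms.

In $R_2,R_3,R_4$, the monomial of $B_a$ now has $s=u'zc$ with $z\in\Sigma_Y$. Its valuation is therefore at least $2j$, with equality exactly for type I and $c=x^k$.

**Case $\lambda=0$.** Take $\mu=0$. Then $R_2,R_3,R_4$ are negligible. In $R_1$ the two monomials must be $y_ax^{p-1}$ and $y_bx^{p-1}$, which gives $\bar\xi[uy_b,y_av]$.

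**Case $\lambda\ge1$.** Take $\mu=2\lambda+2(k+1+\lambda)+1$. In $R_1,R_2,R_3$ the monomial of $B_b$ ends with $v$. It has valuation $2(k+1+\lambda)+1$ for type II. For type I it has valuation $2(k+1+\lambda)$, and type I forces $\lambda<j$.

- **$R_1$.** The monomial of $B_a$ has second half $w_2w_3$. If the monomial of $B_b$ has type I, this half is $zv'cz$, which has $\ell\ge\lambda+1$. The total valuation then exceeds $\mu$. For type II the half is $vxc$. The total is then at least $\mu$, with equality exactly when $c=x^k$ and the monomial of $B_a$ has type I, so that $t=y_avx^k$. The contribution is $\bar\xi[uy_b,y_av]$.
- **$R_2$ and $R_3$.** If the monomial of $B_b$ has type I, the total is at least $2j+2(k+1+\lambda)>\mu$. For type II it is at least $\mu$, with equality exactly when $\lambda=j$ and the monomial of $B_a$ has type I with $c=x^k$. In $R_2$ the entry is then $\xi[u'y_bx^{k+1},vx^{k+1}]$, of size $\theta-2$, so it is negligible. In $R_3$ it is $\xi[zx^ku'z,y_bx^kv]$, for each $z\in\Sigma_Y$.
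- **$R_4$.** The monomial of $B_b$ has first half $zcu'z$. So $z=y_b$, and its word $s$ is $cu'y_b$. For type II the total is at least $2j+2(k+1+j)+1\ge\mu$. Equality forces $c=x^k$, and then the size is at most $\theta-2$. For type I, $t$ ends with $x$, so by (1) the term vanishes unless $v$ ends with $x$. Then $\lambda<j$, and the total is at least $2j+2(k+j)>\mu$. So $R_4$ is negligible.

The contributions of $R_1$ and $R_3$ give (5). This completes the proof of Lemma 5. ∎

## C Proof of Theorem 2(b) and (c)

Let $m\le q$. Call $B$ **good** if it is cyclic and $L_{B'}$ is onto for every $B'$ indistinguishable from it. For cyclic $M$, the tuple $B^{g,C}$ is good exactly when $\Phi_M(g,C)$ is a regular value.

*Almost every $B$ is good.* By Lemma 5, for almost every $M$ the map $\Phi_M$ is a submersion at some point. It is rational on a Zariski open subset of an affine space, so it is a submersion almost everywhere. Its critical values are null by Sard's theorem, and hence so is their preimage. Thus $B^{g,C}$ is good for almost every $(M,g,C)$. By Fubini's theorem there is a $g$ for which this holds for almost every $(M,C)$. Since $(M,C)\mapsto B^{g,C}$ is then a linear isomorphism, the claim follows.

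*The map $\Phi_M$ is proper.* Its components include $\|B_a^{g,C}\|^2$. A bound on $\Phi_M$ therefore bounds $C$ and $g_r^{-1}Mg_r$. By Lemma 3 it also bounds $g$ and $g^{-1}$.

The class of a good tuple is thus a nonempty regular fibre of a proper map $\mathcal P\to\mathbb R^N$. By (2), it is a compact manifold of dimension $\kappa$. This proves (c).

If $m=q$, the fibre is finite. For a proper smooth map from an $N$-manifold without boundary to $\mathbb R^N$, all regular fibres have the same cardinality mod 2. Our map misses every point with a negative $\|B_1\|^2$ coordinate, so this cardinality is even. This proves (b). ∎

## D Proof of Theorem 2(a)

Let $m>q\ge1$. Fix a good tuple $B_{\le q}=(B_1,\dots,B_q)$. For odd $p$, also require invertibility of the square matrix with entries $B_b[ysv]$, rows $(y,s)\in\Sigma_Y\times\Sigma^r$ and columns $(b,v)$. For the test tensors of §B this matrix is diagonal and invertible, so almost every $B_{\le q}$ qualifies.

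By §C there are, up to $H$, finitely many pairs $(g,B'_{\le q})$ such that $g$ links $B_{\le q}$ to $B'_{\le q}$. Choose representatives. Each defines a linear map $\Lambda:V^{\otimes p}\to V^{\otimes p}$ as follows. The middle matrices of $\Lambda T$ are $g_rM(T)g_r^{-1}$. For odd $p$, its remaining entries are the unique solution of
$$Q^r(\Lambda T,B_b)=g_r\,Q^r(T,B'_b)\,g_r^{-1}\qquad(b\le q).$$
If this $g$ links an extension $B$ of $B_{\le q}$ to an extension $B'$ of $B'_{\le q}$, then
$$B_c=\Lambda B'_c\qquad\text{for all }c>q.\tag{7}$$

Let $S$ be the algebraic set of all $T$ such that $g$ links $(B_{\le q},\Lambda T)$ to $(B'_{\le q},T)$.

**Lemma 6.** *If $\Lambda(S)$ is not null, then after changing the representative by an element of $H$ we have $\Lambda=I$ and $B'_{\le q}=B_{\le q}$.*

*Proof.* The hypothesis forces $S=V^{\otimes p}$. The equations for $Q^0$ give $\|\Lambda T\|=\|T\|$ and $\langle\Lambda T,B_a\rangle=\langle T,B_a'\rangle$ for all $T$. So $\Lambda$ is orthogonal and $B_a=\Lambda B_a'$. It remains to arrange that $\Lambda=I$.

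Let $\pi$ be the coordinate projection onto the middle matrices, and let $\operatorname{Ad}$ be conjugation by $g_r$. From $\pi\Lambda=\operatorname{Ad}\pi$ and $\pi\pi^\top=I$, we see that $\operatorname{Ad}$ is orthogonal. Apply it to the rank-one matrices $\alpha e$, where $\alpha$ is a column. Since $eg_r^{-1}=e$, we get $\|g_r\alpha\|=\|\alpha\|$. So $g_r$ is orthogonal.

As $U_x$ is an isometric embedding, $g_1$ is orthogonal too. It fixes $\Sigma_X$, so it lies in $H$. Change the representative to make $g_1=I$. If $p=2$, this already gives $\Lambda=I$.

If $p\ge3$, we have $Q^1(\Lambda T,\Lambda T)=Q^1(T,T)$ for all $T$. For $z\in\Sigma$, let $K_z$ send each word $xw$ to $wz$ and kill all other words. The quadratic form $2Q^1(T,T)[x,z]$ has symmetric matrix $K_z+K_z^\top$. Being orthogonal and preserving this form, $\Lambda$ commutes with that matrix.

Also, $\Lambda$ preserves the coordinate $T[x^p]$, because $g_r$ fixes $e$ and $e^\top$. Being orthogonal, it fixes $x^p$. Suppose it fixes all words that start with $x^i$, where $i\ge1$. The operator $K_z+K_z^\top$ sends $x^iw$ to $x^{i-1}wz$, plus either zero or a word that starts with $x^i$. So $\Lambda$ fixes all words that start with $x^{i-1}$. Descending from $i=p$ gives $\Lambda=I$. ∎

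Now choose $B_{q+1}$ outside those of the finitely many sets $\Lambda(S)$ that are null, and choose the other tensors arbitrarily. Let $B'$ be indistinguishable from $B$. By Lemma 3 they are linked. After acting by $H$, the link and $B'_{\le q}$ form one of our representatives.

By (7), $B_{q+1}\in\Lambda(S)$, so this set is not null. Lemma 6 and (7) now give $B'=B$ up to $H$. ∎

## E Proofs of Theorem 1 and Proposition 1

**Proof of Thm. 1(a).** Let $\Omega$ be the set of inputs whose class is a single orbit. Its complement is null by Thm. 2(a). Let $K\subset\Omega$ be compact and let $f$ be continuous and invariant.

On $K$, the function $f$ is constant on the fibres of the finite list $\Psi$ of Lemma 1. So $f=\phi\circ\Psi$ with $\phi$ continuous on $\Psi(K)$. Each entry $\langle W,W'\rangle$ of $\Psi$ is a polynomial in $\|W\|$, $\|W'\|$ and $\|W+W'\|$, which a G-RepsNet computes. An MLP applied to these norms approximates $f$ uniformly on $K$ (Hornik et al., 1989). The tensor orders used depend only on $\Psi$. ∎

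**Proof of Thm. 1(b).** Since $O(d)$ is compact, finitely many invariant polynomials separate its orbits. If (b) fails, each of them is a limit of G-RepsNets in probability, and so almost everywhere along a subsequence. By Lemma 1, there is then a null set $\mathcal Z$ outside which indistinguishable inputs lie in the same orbit.

Fix independent vectors for which the slice of $\mathcal Z$ is null. As in §C, choose a cyclic $M$ such that $\Phi_M$ attains a regular value and $\{(g,C):B^{g,C}\in\mathcal Z\}$ is null. By §C, the fibre of that value contains two points in different $H$-orbits.

Choose neighbourhoods of these points with disjoint $H$-saturations, on which $\Phi_M$ is, in local coordinates, a projection onto the same open set. By Fubini's theorem, almost every value in that set has a preimage in each neighbourhood whose input avoids $\mathcal Z$. These two inputs are indistinguishable and lie in different orbits, a contradiction. ∎

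**Proof of Prop. 1.** We use the standard device of an equivariant frame. Contract the last $p-2$ indices of $B_1$ with $X_1$ to get a matrix $A$, and put $v_i=X_1A^i$ for $0\le i<d$. These vectors form a basis for almost every input. On that set, the numbers
$$\langle v_i,v_j\rangle,\qquad\langle v_i,X_l\rangle,\qquad\langle B_a,v_{i_1}\otimes\cdots\otimes v_{i_p}\rangle$$
determine the orbit.

Each of them is a contraction of input components along a tree. Colour the tree with two colours. The contraction is then the inner product of the Kronecker product of one colour class with an index permutation of the Kronecker product of the other. The proof of Thm. 1(a) applies with this list in place of $\Psi$. ∎
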